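# MARKET-PRICE LEARNING UNDER A HIDDEN COMMON SIGNAL: KOTLARSKI'S LEMMA WITH CENSORING AND ITS TWO EXCEPTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bidder sees the market price only in the auctions it wins, and a hidden signal often moves its bid and the price together. Recent work corrects the resulting bias by assuming a one-parameter copula family. We show that the standard common-signal model of empirical auctions needs no such family. On the logarithmic scale, the bid is $U+\varepsilon$ and the price is $U+\eta$, with three independent terms of unknown law. We assume only that the bidder sometimes wins and that the characteristic function of the bid has no zero. We prove that, up to location, the censored record determines the laws of $U$ and $\varepsilon$, and the law of $\eta$ as far as $\varepsilon$ reaches, with two exceptions. In the first, the bid shock is memoryless over the whole range of the price shock. In the second, the competing models differ by a ratio of theta functions. Both occur, and the first can hide an error in the price CDF arbitrarily close to one. The classification requires no density, moment, support, or tail condition. When it identifies all three laws, a minimum-distance estimator with no tuning parameter is strongly consistent.

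## 1 INTRODUCTION

A bidder in an advertising exchange needs the distribution of the price it must beat. Its own records contain every bid it placed, but contain the price only when the bid won. If something outside the recorded features moves both the bid and the price, the product-limit estimator is biased.

Anonymous (2027) measures this bias and shows that without assumptions the price CDF is identified only up to a band. That paper obtains a point by placing the dependence in a specified one-parameter copula family, which the record can reject but cannot confirm. Its explanation of the dependence, however, is a mechanism, namely a shared signal that the price model does not see. We ask whether the mechanism itself identifies the price distribution.

Empirical auction work has a standard model of such a signal (Li et al., 2000; Krasnokutskaya, 2011). Every bid is the product of a common factor and an independent private factor. With two fully observed bids, the lemma of Kotlarski (1967) recovers all the distributions by factoring their joint characteristic function. The censored record does not supply that function, because it reveals the joint law on only one side of the diagonal.

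Our main result extends Kotlarski's lemma to this record and classifies its failures (Theorem 1). Two models with the same record agree wherever agreement is possible, unless the bid shock is memoryless or the models differ by theta functions. Neither exception can occur if the bid shock is light-tailed, if either shock is sufficiently smooth, or if the observed gap between bid and price has a tail lighter or heavier than every exponential (Corollary 1). The remaining ambiguity comes from auctions that no draw of the bid shock could have won. It disappears when that shock is unbounded above (Corollary 2).

We also construct both exceptions (Proposition 1) and show that, when all three laws are identified, any procedure that fits the record recovers the price distribution (Theorem 2). No copula family, instrument, or reserved share of exploratory bids is needed.

## 2 PROBLEM SETUP AND THEORY

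**Notation.** A *model* is a triple of independent random variables $(U,\varepsilon,\eta)$. The signal $U$ and the bid shock $\varepsilon$ are real. The price shock $\eta$ takes values in $(-\infty,\infty]$, where $\infty$ represents an auction that cannot be won. On the logarithmic scale, the bid and the price are

$$B=U+\varepsilon,\qquad Z=U+\eta .$$

The shock $\eta$ summarizes the rivals, whose number, asymmetry, and dependence on one another are unrestricted. Independent censoring is the case $U=0$. With observed features, the identification results apply conditionally at each feature value.

The *record* is $(B,\min(B,Z))$, so a tie counts as a loss. Revealing ties only adds information, and Theorem 1 then still holds. Two models are *equivalent* if their records have the same law. The *translation* $(U+c,\varepsilon-c,\eta-c)$ changes neither $B$ nor $Z$.

We write $F$ for the CDF of $Z$, $D=B-Z$ for the gap, and $\bar e=\sup\operatorname{supp}\varepsilon\le\infty$. The transforms

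$$\varphi(s)=\mathbb E e^{sU},\qquad f(s)=\mathbb E e^{s\varepsilon},\qquad g(w)=\mathbb E[e^{-w\eta};\,\eta<\infty]$$

are defined at least on the imaginary axis. Our only assumption beyond the model concerns the observable law.

**(A)** $\mathbb P(Z<B)>0$, and the characteristic function of $B$ has no zero.

The second condition is Kotlarski's, imposed here on the bid alone.

### 2.1 WHAT THE CENSORED RECORD IDENTIFIES

For $0<r<1$, let $\Theta_r(z)=\sum_{j\in\mathbb Z}r^{j(j-1)/2}z^j$. Call a set of complex numbers *thin* if $\sum \operatorname{Re}z/(1+|z|^2)$, taken over its points with $\operatorname{Re}z>0$, is finite. A coset of a two-dimensional lattice is not thin.

**Theorem 1** (Kotlarski's lemma under censoring)**.** *Let $(U,\varepsilon,\eta)$ and $(\tilde U,\tilde\varepsilon,\tilde\eta)$ be equivalent models satisfying (A). Then one of the following holds.*

*(i) After a translation, $U$, $\varepsilon$, and $\min(\eta,\bar e)$ have the same laws in both models.*

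*(ii) The bid shock is memoryless over the range of the price shock. That is, $m=\inf\operatorname{supp}\eta$ is finite, and for some $\alpha,h>0$,*

$$\mathbb P(\varepsilon>y+h)=e^{-\alpha h}\,\mathbb P(\varepsilon>y)\qquad\text{for all }y\ge m .$$

*(iii) There are $\alpha,\lambda,h,a,b>0$ such that, after a translation and with $r=e^{-h\lambda}$,*

$$k(s):=\frac{\varphi(s)}{\tilde\varphi(s)}=\frac{\tilde f(s)}{f(s)}\ \propto\ \frac{\Theta_r(ae^{hs})}{\Theta_r(be^{hs})},\qquad \tilde g(w)\ \propto\ k(\alpha-w)\,g(w).$$

*Moreover, $f$ and $g$ converge for small positive arguments and extend meromorphically to the right half-plane. With $\Lambda=\lambda\mathbb Z+(2\pi i/h)\mathbb Z$, their poles there lie in $\alpha+\Lambda$ and $\Lambda$, respectively, and fill these sets up to thin subsets.*

We call a model *identified* if (i) holds for every model equivalent to it. The exceptions are rigid enough that any one of several familiar properties excludes both.

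**Corollary 1** (Sufficient conditions)**.** *A model satisfying (A) is identified under each of the following conditions.*

*(a) The observable index $\sup\{p\ge0:\mathbb E[e^{pD};D>0]<\infty\}$ is $0$ or $\infty$.*

*(b) $\mathbb E e^{p\varepsilon}<\infty$ for every $p>0$.*

*(c) At least one of $|f(it)|$ and $|g(it)|$ is $O(e^{-c|t|})$ for some $c>0$.*

These conditions concern the true model only, and the competing model is unrestricted. Condition (c) holds if either multiplicative shock, $e^\varepsilon$ or $e^\eta$, is lognormal, gamma, Weibull, Fréchet, or log-logistic. It also holds if either shock contains an independent Gaussian term, however small and even if unrecorded.

**Corollary 2** (Sharp identified set)**.** *For an identified model, put $F_0(z)=\mathbb P(Z\le z,\ \eta<\bar e)$ and $p_0=\mathbb P(\eta\ge\bar e)$. The identified set for $F(z)$ is*

$$\big[\,F_0(z),\ \ F_0(z)+p_0\,\mathbb P(U+\bar e\le z)\,\big].$$

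*If $\bar e=\infty$ or $p_0=0$, the whole joint law of $(B,Z)$ is identified.*

The assumption-free band has width equal to the share of auctions lost with a bid at or below $z$. Here only losses with $\eta\ge\bar e$ contribute. When the joint law is identified, so are the win rate and spend of any rule that replaces $B$ by a function of $B$, with rivals held fixed.

The proof of Theorem 1 studies the ratio $k=\varphi/\tilde\varphi$. Because the bid is always recorded, $k$ also equals $\tilde f/f$. If $k$ is not an exponential, finitely many values of the transforms determine their nearby values. This yields a differential equation, which forces transforms that were merely continuous to extend meromorphically to a half-plane. Their poles produce periods of $k'/k$, and the possible period groups give the classification.

### 2.2 WHAT THE CENSORED RECORD CANNOT IDENTIFY

Fix $0<r<1$. For $a>0$, let $N(a)$ be the discrete normal variable with generating function $\Theta_r(ax)/\Theta_r(a)$. For $0<c<1$, let $V(c)$ be the sum of independent geometric variables with generating function

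$$\Pi_c(x)=\prod_{j\ge0}\frac{1-cr^j}{1-cr^jx}.$$

**Proposition 1** (Both exceptions occur)**.**

*(a) For all $\alpha,\delta>0$, there are two equivalent models satisfying (A) whose gap on wins is exponential with rate $\alpha$ and whose price CDFs satisfy $\|F-\tilde F\|_\infty\ge1-\delta$. In the second model, the bid and the price are independent.*

*(b) Suppose that none of $a$, $b$, $a/b$, and $c$ is an integer power of $r$. With all terms independent, let*

$$U=N(a),\qquad \varepsilon=N(b)+V(c),\qquad \eta=N(b/c)-V(r).$$

*This model satisfies (A). Exchanging $a$ and $b$ gives an equivalent model with a different price law. Neither (i) nor (ii) of Theorem 1 holds for this pair.*

By part (a), no finite number of moments can replace the requirement of all moments in Corollary 1(a) or (b). Part (b) shows that excluding memoryless tails is not enough.

## 3 MINIMUM-DISTANCE ESTIMATION

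Let $\hat P_n$ be the empirical law of $n$ i.i.d. records, and let $P_M$ be the law of the record under a model $M$. Let $d$ metrize weak convergence on $\mathbb R^2$. The estimator is any model $M_n$ with

$$d(P_{M_n},\hat P_n)\le\inf_M d(P_M,\hat P_n)+1/n,$$

where the infimum runs over all models.

**Theorem 2** (Strong consistency)**.** *Suppose the true model is identified and $\mathbb P(\eta<\bar e)=1$. With probability one, for every sequence of models with $d(P_{M_n},\hat P_n)\to0$, the fitted law of $(B,Z)$ converges weakly to the true law. This includes the estimator above. If $F$ is continuous, the fitted price CDF converges uniformly.*

No sieve or moment restriction is needed, because Theorem 1 allows every competing model, including weak limits of fitted ones. The conclusion also covers neural parameterizations whenever their fitted record law converges.

## 4 RELATED WORK

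The limits of dependent censoring are due to Tsiatis (1975) and Peterson (1976). Copula methods restore identification with a known copula (Zheng & Klein, 1995) or a parametric model (Czado & Van Keilegom, 2023). Tedesco (2026) treats an unknown Archimedean copula using an excluded covariate. A record that always contains the censoring variable is known in survival analysis as semi-competing risks data, for which Fine et al. (2001) use the Clayton family. Anonymous (2027) treats auction records under any specified concordance-ordered family. Read as a survival result, Theorem 1 identifies a shared-frailty accelerated failure time model for semi-competing risks with no covariates and no specified distribution.

The closest identification results concern order statistics. Athey & Haile (2002) asked whether Kotlarski's lemma holds when only two order statistics are observed. Cho et al. (2024) prove that it does for errors with light-tailed densities and a finite lower endpoint, including some asymmetric cases. Luo (2026) studies identically distributed errors through their tails. When $\varepsilon$ is bounded above and $\eta$ below, the boundary idea of Cho et al. carries over to our record, since the largest gaps expose $U$. Theorem 1 needs no boundary, density, or relation between the two shock laws, and it describes what happens when identification fails.

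The use of half-plane function theory to recover measures from a half-line follows Ostrovskii (1985) and Kwaśnicki (2020). The averaging step in Lemma A.2 adapts the device of Bochner & Montgomery (1945) for proving regularity of group actions. The cancellation behind Proposition 1(b) is a form of Weierstrass's three-term theta identity.

## 5 DISCUSSION

A shared signal biases censored estimation, but outside two rigid cases it leaves enough in the record to undo the bias. The additive form remains an assumption. The signal must enter the bid and the price equally on a known scale, so our model class and a copula family with free margins are not nested.

Cases (ii) and (iii) are necessary for failure, and we do not claim that every memoryless model is unidentified. Theorem 2 gives no rate, and we have not studied computation or performance on auction data.

## REFERENCES

Anonymous. Market-price learning under endogenous bid censoring: Limits, identification, and correction. Submitted to ICLR, 2027.

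S. Athey and P. A. Haile. Identification of standard auction models. *Econometrica*, 70, 2002.

S. Bochner and D. Montgomery. Groups of differentiable and real or complex analytic transformations. *Annals of Mathematics*, 46, 1945.

J. Cho, Y. Luo, and R. Xiao. Deconvolution from two order statistics. arXiv:2403.17777, 2024.

C. Czado and I. Van Keilegom. Dependent censoring based on parametric copulas. *Biometrika*, 110, 2023.

J. P. Fine, H. Jiang, and R. Chappell. On semi-competing risks data. *Biometrika*, 88, 2001.

J. B. Garnett. *Bounded Analytic Functions*. Academic Press, 1981.

I. Kotlarski. On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics*, 20, 1967.

E. Krasnokutskaya. Identification and estimation of auction models with unobserved heterogeneity. *Review of Economic Studies*, 78, 2011.

M. Kwaśnicki. Random walks are determined by their trace on the positive half-line. *Annales Henri Lebesgue*, 3, 2020.

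T. Li, I. Perrigne, and Q. Vuong. Conditionally independent private information in OCS wildcat auctions. *Journal of Econometrics*, 98, 2000.

Y. Luo. A tail-geometric approach to Kotlarski's lemma with order statistics. arXiv:2611.23642, 2026.

I. V. Ostrovskii. Generalization of the Titchmarsh convolution theorem and the complex-valued measures uniquely determined by their restrictions to a half-line. In *Lecture Notes in Mathematics* 1155, 1985.

A. V. Peterson. Bounds for a joint distribution function with fixed sub-distribution functions. *PNAS*, 73, 1976.

L. Tedesco. Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374, 2026.

A. Tsiatis. A nonidentifiability aspect of the problem of competing risks. *PNAS*, 72, 1975.

D. V. Widder. *The Laplace Transform*. Princeton University Press, 1941.

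M. Zheng and J. P. Klein. Estimates of marginal survival for dependent competing risks based on an assumed copula. *Biometrika*, 82, 1995.

## A PROOFS

Throughout, *the axis* is $i\mathbb R$ and $\mathbb C_+=\{\operatorname{Re}x>0\}$. A function on the axis is *regular* at a point if it extends continuously to a closed right half-disk centered there, holomorphically inside. We use five classical facts (Widder, 1941, Chapter II; Garnett, 1981, Chapter II).

- **(F1)** A holomorphic function that tends to zero on a straight boundary segment vanishes identically.
- **(F2)** The abscissa of convergence of the Laplace transform of a positive measure, if finite, is a singular point.
- **(F3)** The zeros of a nonzero bounded holomorphic function on $\mathbb C_+$ form a thin set. Its boundary values $\psi$ satisfy $\int\log|\psi(it)|\,(1+t^2)^{-1}dt>-\infty$.
- **(F4)** If $\int e^{xu}\mu(du)$, for a finite complex measure $\mu$, extends continuously from the axis to a bounded holomorphic function on $\mathbb C_+$, then $\mu$ vanishes on $(0,\infty)$.
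- **(F5)** If a zero-free holomorphic function on a strip is a quotient of bounded holomorphic functions, its log modulus is a difference of positive harmonic functions.

### A.1 THE COMPARISON IDENTITY

Fix two equivalent models satisfying (A). Their bid laws agree, so $\varphi f=\tilde\varphi\tilde f\ne0$ on the axis. Put

$$k=\varphi/\tilde\varphi=\tilde f/f,\qquad q=\tilde g/g,$$

the latter where $g\neq0$. Let $L$ be the continuous logarithm of $k$ with $L(0)=0$. We say that $k$ is *exponential* on an interval if $L$ is affine there.

Let $\Sigma$ be the difference of the two laws of $(B,Z)$ on $\mathbb R^2$. It is carried by $\{b\le z\}$. For $\operatorname{Re}s=\operatorname{Re}w\ge0$, define

$$H(s,w)=\tilde\varphi(s-w)^{-1}\int e^{sb-wz}\,\Sigma(db,dz).$$

Then $H$ is continuous, $|H(s,w)|\le2/|\tilde\varphi(s-w)|$, and $x\mapsto H(s+x,w+x)$ is holomorphic on $\mathbb C_+$. For $s,w$ on the axis, independence gives

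$$k(s-w)f(s)g(w)-\tilde f(s)\tilde g(w)=H(s,w).\tag{1}$$

By (F1), identity (1) persists for $\operatorname{Re}s=\operatorname{Re}w$ in any strip into which $f,\tilde f,g,\tilde g$ continue. We call values of $s$ *rows* and values of $w$ *columns*. Exchanging the models replaces $(k,q,H)$ by $(1/k,1/q,-H/k(s-w))$.

Take rows $s,s'$ and columns $w,w'$ on one vertical line, and put

$$\Delta=k(s-w)k(s'-w')-k(s-w')k(s'-w).$$

Suppose $|f(s)|\le|f(s')|$ and $|g(w)|\le|g(w')|$. By (1), the $2\times2$ matrix $kfg-H$ has determinant zero. Expanding it gives

$$|\Delta|\,|f(s)g(w)|\,|f(s')g(w')|\le C\,(1+|f(s')g(w')|).$$

Separating the cases $|f(s')g(w')|\le1$ and $|f(s')g(w')|>1$, we obtain

$$|f(s)g(w)|\le\max\{1,\,2C/|\Delta|\}.\tag{2}$$

Here $C$ depends on the rows and columns only through a bound on their differences.

**In Sections A.2–A.4 we assume that $k$ is not exponential on the whole axis.**

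### A.2 FROM THE AXIS TO A STRIP

**Lemma A.1** (Oscillation)**.** *Let $\ell$ be continuous near a compact interval $I$ of the axis and not affine on $I$. For some $c>0$ and all small imaginary $x$, the oscillation of $s\mapsto\ell(s+x)-\ell(s)$ on $I$ is at least $c|x|$. If $\ell$ is regular on $I$, this holds for all small $x$ with $\operatorname{Re}x\ge0$.*

*Proof.* Choose a smooth $\chi$ supported inside $\{u:iu\in I\}$ with $\int\chi=0$ and $\int\ell(iu)\chi'(u)\,du\ne0$. This is possible because $\ell$ is not affine. The function $A(x)=\int\ell(iu+x)\chi(u)\,du$ has the continuous derivative $i\int\ell(iu+x)\chi'(u)\,du$, which is nonzero at $0$. Hence $|A(x)-A(0)|\ge c'|x|$ for small $x$. Since $\int\chi=0$, the left side is at most $\|\chi\|_1$ times the oscillation. □

Given rows $s_1,s_2$ and columns $w_1,w_2$ on the axis, put

$$Y(x)=\big(f(s_j+x),\tilde f(s_j+x),g(w_l+x),\tilde g(w_l+x)\big)_{j,l=1,2}\in\mathbb C^8 .$$

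Call $y=(u_j,\tilde u_j,v_l,\tilde v_l)$ *nondegenerate* if its coordinates are nonzero and the matrix

$$\rho_{jl}=\frac{\tilde u_j\tilde v_l}{k(s_j-w_l)\,u_jv_l}$$

has unequal entries in each row and in each column. A *rescaling* replaces $(f,\tilde f,g,\tilde g)$ by $(cf,\tilde c\tilde f,g/c,\tilde g/\tilde c)$ with nonzero constants. It preserves (1).

**Lemma A.2** (Local continuation)**.**

*(a) If $Y(0)$ is nondegenerate, then $Y$ is regular at $0$.*

*(b) Suppose the four transforms continue meromorphically to $0<\operatorname{Re}x<R$, and $x_n\to x_*$ with $\operatorname{Re}x_n<R=\operatorname{Re}x_*$. If suitable rescalings of $Y(x_n)$ converge to a nondegenerate vector, then $Y$ extends holomorphically to a disk around $x_*$.*

*Proof.* In (a), set $x_*=0$. In both cases let $y_*$ be the nondegenerate vector. For small real $t$, and $(x,y)$ near $(x_*,y_*)$ with $\operatorname{Re}x\ge0$, define $\Phi_t(x,y)=(u_j',\tilde u_j',v_l',\tilde v_l')$ by

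$$\begin{aligned}k(s_j+it-w_l)\,v_l\,u_j'-\tilde v_l\,\tilde u_j'&=H(s_j+it+x,\ w_l+x),\\ k(s_j-w_l-it)\,u_j\,v_l'-\tilde u_j\,\tilde v_l'&=H(s_j+x,\ w_l+it+x),\end{aligned}\qquad j,l\in\{1,2\}.$$

These are four $2\times2$ linear systems, invertible by nondegeneracy. Thus $\Phi$ is jointly continuous, holomorphic in $y$, and holomorphic in $x\in\mathbb C_+$. By (1), every rescaling of $Y$ satisfies $Y(x+it)=\Phi_t(x,Y(x))$ whenever $(x,Y(x))$ is near $(x_*,y_*)$. Therefore

$$\bar Y(x):=\frac1\delta\int_0^\delta Y(x+it)\,dt=\Psi(x,Y(x)),\qquad \Psi(x,y):=y+\frac1\delta\int_0^\delta\big[\Phi_t(x,y)-\Phi_0(x,y)\big]dt .$$

For small $\delta$, the function $\Psi(x,y)-y$ is uniformly small, and so is its $y$-derivative by Cauchy's estimate. The contraction principle gives an inverse $\Xi(x,\cdot)$ of $\Psi(x,\cdot)$ on a fixed ball containing $\Psi(x_*,y_*)$. It has the same continuity and holomorphy as $\Psi$.

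Differentiating in the vertical direction gives $\bar Y'(x)=[Y(x+i\delta)-Y(x)]/(i\delta)$. So $\bar Y$ solves

$$v'(x)=\frac{\Phi_\delta\big(x,\Xi(x,v(x))\big)-\Xi(x,v(x))}{i\delta}.$$

The right side is bounded and Lipschitz in $v$ near $(x_*,\Psi(x_*,y_*))$. For every initial condition sufficiently close to this point, Picard iteration converges on one fixed convex set $\{|x-x_*|\le\delta',\ \operatorname{Re}x\ge0\}$. The solution is continuous there and holomorphic inside.

Start from $\bar Y(0)$ in (a), and from the rescaled $\bar Y(x_n)$ with $n$ large in (b). By uniqueness, $\Xi(x,v(x))=Y(x)$ on a vertical segment through the initial point. This gives the extension. □

**Lemma A.3** (A starting point)**.** *There is a point $s_0$ of the axis at which $f$ and $\tilde f$ are regular, and on no neighborhood of which $k$ is exponential.*

*Proof.* Let $\mathcal N$ be the nonempty set of points on no neighborhood of which $k$ is exponential. Choose a small compact interval $J$ around $0$ on which $g\tilde g\ne0$, and put

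$$\rho(s,w)=k(s)q(w)/k(s-w),\qquad w\in J .$$

Then $\rho(s,0)=q_0:=q(0)>0$ for all $s$. By Lemma A.1, we may shrink $J$ so that $\rho(\cdot,w)$ is nonconstant for each nonzero $w\in J$.

Suppose first that $\rho(s_0,w_1)\ne q_0$ for some $s_0\in\mathcal N$ and $w_1\in J$. Being continuous and nonconstant, $\rho(\cdot,w_1)$ takes a value outside $\{q_0,\rho(s_0,w_1)\}$ at some $s_2$. Choose a compact interval $I$ around $s_0$ such that $\rho(I,w_1)$ contains neither $q_0$ nor $\rho(s_2,w_1)$.

For small $w_2\ne0$, the function $\rho(\cdot,w_2)$ is close to $q_0$ on $I\cup\{s_2\}$, and it is nonconstant on $I$ by Lemma A.1. Pick $s_1\in I$ with $\rho(s_1,w_2)\ne\rho(s_2,w_2)$. Then $Y(0)$ is nondegenerate, so $g$ and $\tilde g$ are regular at $w_1$ and $w_2$. Since $\rho(s_0,w_1)\ne\rho(s_0,w_2)$, we can solve (1) at $(s_0+x,w_l+x)$, $l=1,2$, for $f(s_0+x)$ and $\tilde f(s_0+x)$. They are therefore regular at $s_0$.

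It remains to exclude the alternative, in which $k(s-w)/k(s)=q(w)/q_0$ for all $s\in\mathcal N$ and $w\in J$. Fix $s_0\in\mathcal N$. For every $s\in\mathcal N$, the ratio $k(s-w)/k(s_0-w)$ is constant on $J$. By Lemma A.1, $s_0$ is isolated in $\mathcal N$. Hence $L(s_0+iu)=L(s_0)+\beta u-\kappa|u|$ for small real $u$, with $\kappa\ne0$. It follows that

$$\rho(s_0+iu,iv)=q_0\exp\{-\kappa(|u|+|v|-|u-v|)\}$$

for small real $u,v$. Let $T(u,v)$ be the value of $H(s,w)/k(s-w)=f(s)g(w)(1-\rho(s,w))$ at $(s_0+iu,iv)$, and put $\psi(t)=1-q_0e^{-2\kappa t}$. For small $\delta>0$,

$$T(t,t)\,T(t+\delta,t+\delta)\,\psi(t)=T(t,t+\delta)\,T(t+\delta,t)\,\psi(t+\delta)$$

holds for small $t>0$ by substitution. Both sides are boundary values of holomorphic functions of $t$, so by (F1) it holds for all real $t$. For $-\delta<t<0$ it reduces to $\psi(t)\psi(-t)=\psi(0)^2$, that is, $\cosh(2\kappa t)=1$. This contradicts $\kappa\ne0$. □

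**Lemma A.4** (Exponential moments)**.** *The transforms $f,\tilde f,g,\tilde g$ converge for small positive arguments.*

*Proof.* Take a small compact interval $I$ around the point $s_0$ of Lemma A.3. For small $x\ne0$ with $\operatorname{Re}x\ge0$, consider the equations in $(v,\tilde v)$

$$v-\frac{k(s+x)}{k(s)}\,\tilde v=\frac{H(s+x,x)}{k(s)f(s+x)},\qquad s\in I.$$

On the axis they are solved by $(g(x),\tilde g(x))$. All $3\times3$ minors of the augmented system therefore vanish identically, by (F1). By Lemma A.1, at each $x$ some two equations have determinant at least $c|x|$ in modulus. Cramer's rule thus extends $g$ to a punctured right half-disk, holomorphically inside and continuously up to the axis, with size $O(1/|x|)$.

Subtract $\mathbb E[e^{-x\eta};0\le\eta<\infty]$, which is holomorphic on $\mathbb C_+$. The remainder joins continuously with $\mathbb E[e^{-x\eta};\eta<0]$, which is holomorphic on the left half-plane. By Morera's theorem, the result is holomorphic on a punctured disk. It has at most a pole at $0$ and is bounded on the axis, so the singularity is removable. By (F2), $g$ converges for small positive arguments. The same holds for $\tilde g$.

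By (F1), $k$ is exponential on no subinterval of $I$, and we can choose a compact interval $I'\subset-I$ on which $g\tilde g\ne0$. Consider now

$$u-\frac{q(w+x)}{k(-w)}\,\tilde u=\frac{H(x,w+x)}{k(-w)g(w+x)},\qquad w\in I',$$

which $(f(x),\tilde f(x))$ solves on the axis. If $q(w)/k(-w)$ is nonconstant on $I'$, some determinant stays away from zero for small $x$. Otherwise $\log q$ is not affine on $I'$, and Lemma A.1 gives a determinant of modulus at least $c|x|$. The preceding argument then applies to $f$ and $\tilde f$. □

In particular, $k$ is regular at every point of the axis and is exponential on no interval. Thus $k(s-w)$ is not a product of a function of $s$ and a function of $w$ on any open set.

### A.3 FROM THE STRIP TO THE HALF-PLANE

**Lemma A.5** (Meromorphic continuation)**.** *The four transforms extend meromorphically to $\mathbb C_+$.*

*Proof.* Let $0<\operatorname{Re}x<R$ be the largest strip to which they all extend meromorphically, and suppose $R<\infty$. For eight rows $s_j$ and eight columns $w_l$ on the axis, define the matrices

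$$K_{jl}=k(s_j-w_l),\qquad X_{jl}(x)=f(s_j+x)g(w_l+x),\qquad \mathsf H_{jl}(x)=H(s_j+x,w_l+x),$$

and define $\tilde X$ likewise. With entrywise products and quotients, (1) reads $KX-\tilde X=\mathsf H$. Since $k(s-w)$ factors on no open set, for a dense open set of choices all $2\times2$ minors of $K$ and all entries of $\mathsf H(0)$ are nonzero.

*Step 1.* We show that either $k$ and $q$ extend meromorphically to $\mathbb C$, or we can also make all $2\times2$ minors of $\mathsf H(0)$ and $\mathsf H(0)/K$ nonzero.

Suppose a minor of $\mathsf H(0)$ vanishes on an open set of choices, on which we may assume $g\tilde g\ne0$. By (F1), it then vanishes for all rows. Hence the functions $k(\cdot-w)-q(w)k(\cdot)$, for $w$ in an interval, are multiples of one function. The corresponding translates of $k$ therefore lie in a two-dimensional space containing $k$.

Any two close translates are independent, by Lemma A.1, and so span this space. It is thus invariant under small translations, and hence under all translations. These act by a continuous one-parameter group of matrices, which is entire in $w$. Both $k(-w)$ and $q(w)$ are linear functionals of $k(\cdot-w)$ on the interval, so $k$ and $q$ extend to entire functions. For $\mathsf H(0)/K$, exchange the models.

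*Step 2.* We find $x_n\to x_*$, with $\operatorname{Re}x_n<R=\operatorname{Re}x_*$, and a $5\times5$ block on which $X(x_n)$ and $\tilde X(x_n)$ converge to matrices without zero entries.

In the first case of Step 1, the entries

$$X_{jl}=\frac{\mathsf H_{jl}}{K_{jl}-k(s_j+x)q(w_l+x)},\qquad \tilde X_{jl}=k(s_j+x)q(w_l+x)X_{jl}$$

are nonzero meromorphic functions on $\mathbb C_+$. Any $x_*$ avoiding their zeros and poles will do.

In the second case, choose $x_*$ at which all $2\times2$ minors of $\mathsf H$ and $\mathsf H/K$ are nonzero. Choose $x_n$ avoiding the poles of the transforms. Along a subsequence, a fixed row maximizes $|f(s_j+x_n)|$ and a fixed column maximizes $|g(w_l+x_n)|$. Delete them. By (2), the remaining entries of $X$, and hence of $\tilde X$, are bounded. Along a further subsequence, they converge to matrices of rank at most one.

Neither limit has two zero rows or two zero columns, since otherwise a minor of $\mathsf H(x_*)$ or $\mathsf H(x_*)/K$ would vanish. Deleting at most two more rows and two more columns leaves the required block.

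*Step 3.* On this block, the limit of $\tilde X/(KX)$ has all $2\times2$ minors nonzero, because $K$ does. So for each pair of columns, at most one row has equal entries in them, and the same holds with rows and columns exchanged. This excludes at most $2\cdot10\cdot4=80$ of the 100 submatrices of size two. On a remaining submatrix, rescale so that the values of $f$ and $\tilde f$ in its first row equal one. Then $Y(x_n)$ converges to a nondegenerate vector. By Lemma A.2(b), $f$ and $\tilde f$ extend to a disk around $s_1+x_*$, where $s_1$ denotes that row.

*Step 4.* Take $s_2\ne s_1$ on the axis and close to $s_1$. By Lemma A.1, $k(s_1+x)/k(s_2+x)$ is nonconstant. So for every column $w$, the two equations (1) at $(s_j+x,w+x)$ have a determinant that is not identically zero. They extend $g(w+x)$ and $\tilde g(w+x)$ meromorphically to a disk $|x-x_*|<\delta$, with $\delta$ independent of $w$.

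For every row $s$, there are columns $w_1,w_2$ such that $q(w_1+x)/q(w_2+x)$ is not identically $k(s-w_1)/k(s-w_2)$. Otherwise the latter ratio would be invariant under common translations of $w_1,w_2$, and $k$ would be exponential. Solving (1) in these columns extends $f(s+x)$ and $\tilde f(s+x)$ to the same disk. All four transforms now extend to $0<\operatorname{Re}x<R+\delta$, a contradiction. □

### A.4 POLES AND GROWTH

Let $\Lambda$ be the group of $\omega\in\mathbb C$ for which $k(x+\omega)/k(x)$ is constant for large $\operatorname{Re}x$. It is the period group of the nonconstant function $k'/k$, so it is discrete. It is also invariant under conjugation.

**Lemma A.6** (Poles)**.** *In $\mathbb C_+$, the functions $f$ and $\tilde f$ have the same poles, as do $g$ and $\tilde g$, and all these poles are simple. Every pole $w$ of $g$ lies in $\Lambda$ and satisfies $k(w)q(w)=1$. If $f$ has a pole, then its abscissa of convergence $\alpha$ is one, all its poles lie in $\alpha+\Lambda$, and*

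$$k(\alpha)\,q(\alpha-\tau)=k(\tau),\qquad 0\le\operatorname{Re}\tau<\alpha .\tag{3}$$

*Proof.* Let $g$ or $\tilde g$ have a pole of order $p$ at $w$. Take $\tau$ on the axis with $f$ and $\tilde f$ finite and nonzero at $w+\tau$. By (1) at $(x+\tau,x)$, both $g$ and $\tilde g$ have a pole of order $p$, and

$$k(\tau)-k(x+\tau)q(x)=O(|x-w|^p).$$

Thus $k(w+\tau)q(w)=k(\tau)$, first for such $\tau$ and then for $\operatorname{Re}\tau\ge0$ by (F1). This gives $w\in\Lambda$ and $k(w)q(w)=1$. If $p\ge2$, differentiation in $x$ shows that $(k'/k)(w+\tau)$ does not depend on $\tau$, which is impossible.

At a pole $s$ of $f$ or $\tilde f$, the same argument at $(x,x-\tau)$ gives equal orders and $k(s)q(s-\tau)=k(\tau)$ for $0\le\operatorname{Re}\tau<\operatorname{Re}s$. A multiple pole would make $q$, and hence $k$, exponential. By (F2), $\alpha$ is a pole and $\alpha\le\operatorname{Re}s$. Comparing the identities for $s$ and $\alpha$ gives $k(\tau+s-\alpha)=k(\tau)k(s)/k(\alpha)$, so $s-\alpha\in\Lambda$. □

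For $\tau$ on the axis, write $X_\tau(x)=f(x+\tau)g(x)$, and define $\tilde X_\tau$ likewise.

**Lemma A.7** (Growth)**.** *For every $\tau$ on the axis and $\delta>0$, the functions $X_\tau$ and $\tilde X_\tau$ are bounded on the points of $\mathbb C_+$ at distance at least $\delta$ from their poles.*

*Proof.* By symmetry it suffices to treat $X_\tau$. Fix $\varrho>0$ such that the transforms converge at $2\varrho$. The claim is clear for $\operatorname{Re}x\le\varrho$. Put $I=i[-\varrho,\varrho]$, and let $\Delta(\xi,\omega;\xi',\omega')$ be the minor in (2) for rows $\tau+\xi,\tau+\xi'$ and columns $\omega,\omega'$. We first show that

$$\sup_{\xi',\omega'\in I}\ \iint_{I\times I}\log^+(1/|\Delta|)\,|d\xi|\,|d\omega|<\infty.\tag{4}$$

For a sufficiently narrow rectangle $\mathcal R=(0,\delta')+i(-2\varrho,2\varrho)$, the function $\Delta$ is holomorphic in $(\xi,-\omega)\in\mathcal R^2$ and continuous on the closure. It is uniformly bounded and depends continuously on $(\xi',\omega')$. It is never identically zero, since $k(s-w)$ does not factor.

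By compactness, there are finitely many interior points such that, for each $(\xi',\omega')$, we have $|\Delta|\ge c>0$ at one of them. At that point, apply the sub-mean inequality for $\log|\Delta|$ with harmonic measure in each variable. These measures dominate a multiple of length on $I$, which gives (4).

Now take a disk $Q\subset\mathbb C_+$ of radius $\varrho$ and center $x_0$. On any pole-free segment $x_0+t+I$ with $|t|<\varrho$, choose the points that maximize $|f(\cdot+\tau)|$ and $|g|$. Then (2) and (4) give

$$\iint_{I\times I}\log^+\big|f(x_0+t+\tau+\xi)\,g(x_0+t+\omega)\big|\,|d\xi|\,|d\omega|\le C,$$

with $C$ independent of $x_0$ and $t$. The chord of $Q$ in this segment has length $\ell(t)=2\sqrt{\varrho^2-t^2}$. Since the logarithm of a product is a sum, the integral of $\log|X_\tau|$ over the chord equals $1/\ell(t)$ times the double integral of $\log|fg|$ over pairs of its points. It is therefore at most $C/\ell(t)$. Integrating in $t$ gives $\int_Q\log|X_\tau|\le C\pi/2$.

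By Lemma A.6, the closure of $Q$ contains a bounded number of poles $z$, counted with multiplicity. The sub-mean inequality for $X_\tau(x)\prod(x-z)$ gives $|X_\tau(x_0)|\le C'\prod(2\varrho/|x_0-z|)$. □

### A.5 IDENTIFICATION

*Proof of Theorem 1.* Suppose first that $k$ is exponential. Since $k(-it)=\overline{k(it)}$, we have $k(s)=e^{cs}$ with $c$ real. After a translation, $k=1$, so the laws of $U$ and $\varepsilon$ agree in the two models. The record determines the law of $(U+\varepsilon,(\varepsilon-\eta)^+)$. Dividing its characteristic function by that of $U$ determines the law of $(\varepsilon,\min(\varepsilon,\eta))$. Finally,

$$\mathbb P(\eta\in dv,\ \eta<\varepsilon)=\mathbb P(\varepsilon>v)\,\mathbb P(\eta\in dv)$$

determines the law of $\eta$ below $\bar e$. This is (i).

Otherwise Lemmas A.4–A.7 apply. The group $\Lambda$ is contained in the axis, equals $\lambda\mathbb Z$ for some $\lambda>0$, or has rank two.

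*Case 1: $\Lambda\subset i\mathbb R$.* Then $g$ has no pole. If $f$ had none either, $X_0$ would be bounded, and (F4) would give $D\le0$ almost surely, contrary to (A). So $\alpha<\infty$.

Choose $h>0$ with $\Lambda\subset(2\pi i/h)\mathbb Z$. The factor $1-e^{h(\alpha-s)}$ is bounded on $\mathbb C_+$ and vanishes on $\alpha+\Lambda$. By Lemma A.7 and the maximum principle,

$$\big(1-e^{h(\alpha-x-\tau)}\big)X_\tau(x)\quad\text{is bounded and holomorphic on }\mathbb C_+.\tag{5}$$

Let $\mu=\operatorname{law}(\varepsilon)-e^{\alpha h}\operatorname{law}(\varepsilon-h)$. On the axis, the function in (5) equals

$$\iint_{\mathbb R^2}e^{\tau u}e^{x(u-v)}\mu(du)\,\mathbb P(\eta\in dv).$$

Apply (F4) for every $\tau$, followed by Fourier uniqueness. The product measure then vanishes on $\{u>v\}$, so $\mu$ vanishes on $(m,\infty)$. Since $\mu(\mathbb R)\ne0$, the endpoint $m$ is finite. This is (ii).

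In the other two cases, $\Lambda$ contains a least positive real number $\lambda$, and $k$ extends meromorphically to $\mathbb C$. *It has no real zero or pole.* If $f$ has no pole, then (F2) shows that $k=\tilde f/f$ is positive and finite on $(0,\infty)$. Otherwise we use (3), which now holds wherever both sides are defined. By (F2) and Lemma A.6, $q$ is positive and finite on $[0,\lambda)$, so $k$ is finite and nonzero on $(\alpha-\lambda,\alpha]$. In either event, translation by $\lambda$ proves the claim.

*Case 2: $\Lambda=\lambda\mathbb Z$.* We show that this is impossible. All poles of the four transforms are real. Put $S(x)=\sin(\pi x/\lambda)$, and suppose $k$ has a pole $z$, necessarily nonreal. Then $f=\tilde f/k$ vanishes at the points of $z+\Lambda$ and $\bar z+\Lambda$ in $\mathbb C_+$.

If $f$ has no pole, the function

$$X_0(x)\,\frac{S(x)}{S(x-z)S(x-\bar z)}$$

is holomorphic on $\mathbb C_+$. If $f$ has a pole, then (3) shows that $g$ vanishes on $\alpha-z+\Lambda$ and $\alpha-\bar z+\Lambda$. The displayed function then becomes holomorphic after multiplication by

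$$\frac{S(x-\alpha)}{S(x-\alpha+z)S(x-\alpha+\bar z)}.$$

In either event, Lemma A.7 gives a nonzero function that is bounded on $\operatorname{Re}x\ge1$ and is $O(e^{-\pi|\operatorname{Im}x|/\lambda})$. This contradicts (F3). So $k$ has no pole. Exchanging the models shows that it has no zero.

Thus $L$ is entire, and $G_\tau(x)=L(x+\tau)-L(x)$ has period $\lambda$. For $\tau$ on the axis,

$$e^{G_\tau}=\frac{\tilde X_\tau X_0}{X_\tau\tilde X_0}.$$

On the strip $1<\operatorname{Re}x<1+3\lambda$, each factor has finitely many poles and is bounded away from them. It is therefore a quotient of bounded holomorphic functions. By (F5) and Harnack's inequality, $\operatorname{Re}G_\tau=O(e^{\pi|\operatorname{Im}x|/(3\lambda)})$ on the middle third of the strip.

A nonzero Fourier mode of $G_\tau$ would make a Fourier coefficient of $\operatorname{Re}G_\tau$ grow at least like $e^{2\pi|\operatorname{Im}x|/\lambda}$ in one direction. Hence every $G_\tau$ is constant, and $k$ is exponential, a contradiction.

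*Case 3: $\Lambda$ has rank two.* The function $k'/k$ is elliptic and nonconstant. So $k$ has equally many zeros and poles per cell, say $n\ge1$. We first show that $kq$ is $\Lambda$-periodic. If $f$ has a pole, this follows from (3).

Suppose $f$ has no pole, and let $z$ be a pole of $k$. Then $f$ vanishes on $z+\Lambda$. With $\sigma$ the Weierstrass sigma function of $\Lambda$, choose $c\in\mathbb C$ so that

$$\Omega(x)=e^{cx}\sigma(x)/\sigma(x-z)$$

has $\Lambda$-periodic modulus. Then $X_0\Omega$ is holomorphic, and it is bounded on $\operatorname{Re}x\ge1$ by Lemma A.7. It vanishes at each point of $\Lambda$ that is not a pole of $g$, so those points form a thin set. Here and below we use that thinness of a subset of a lattice coset is unaffected by translation or by changes within a vertical strip.

The same construction applies to $\tilde X_0$, with a zero of $k$ in place of $z$. For $\omega\in\Lambda$, the ratio $\Omega(x+\omega)/\Omega(x)$ is constant. Since $kq=\tilde X_0/X_0$, the ratio $(kq)(x+\omega)/(kq)(x)$ is a quotient of bounded holomorphic functions on some right half-plane. By Lemma A.6, it equals one at all points of $\Lambda$ there outside a thin set. By (F3), it equals one identically. This proves the periodicity.

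It follows that

$$\beta_\tau(x)=k(\tau)-k(x+\tau)q(x)$$

is elliptic. Let $n_q$ count the poles of $q$ per cell. For all but countably many $\tau$ on the axis, $\beta_\tau$ has order $n+n_q$, and the cosets $\Lambda$ and $\alpha-\tau+\Lambda$ are distinct. Fix such a $\tau$. The order is positive, hence at least two.

Now $X_\tau\beta_\tau=H(x+\tau,x)$ is bounded, holomorphic, and nonzero, so its zeros are thin. The poles of $X_\tau$ are simple and lie in $\Lambda\cup(\alpha-\tau+\Lambda)$, with the second coset absent if $f$ has no pole. The zeros of $\beta_\tau$ must therefore be simple and lie in these cosets.

Hence the order is exactly two, both cosets occur, and the poles fill them up to thin subsets. In particular, $f$ has a pole, (3) holds, and $n_q=n=1$.

Let $z$ be the unique pole of $k$ modulo $\Lambda$, and write $\Lambda\cap i\mathbb R=i\nu\mathbb Z$. Conjugation gives $z-\bar z\in\Lambda$, so $\operatorname{Im}z\in(\nu/2)\mathbb Z$. A conjugation-invariant lattice either equals $\lambda\mathbb Z+i\nu\mathbb Z$ or also contains $(\lambda+i\nu)/2$. Since $k$ has no real pole, the first alternative holds and $\operatorname{Im}z\equiv\nu/2\pmod\nu$. The same is true of the zero $z'$ of $k$.

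Put $h=2\pi/\nu$, $r=e^{-h\lambda}$, $a=-e^{-hz'}>0$, and $b=-e^{-hz}>0$. The function $\Theta_r$ has simple zeros exactly on $-r^{\mathbb Z}$ and satisfies $\Theta_r(rx)=\Theta_r(x)/x$. Therefore $k(s)\Theta_r(be^{hs})/\Theta_r(ae^{hs})$ is entire and zero-free, with elliptic logarithmic derivative. It is a constant times $e^{cs}$ with $c$ real, and a translation removes this exponential. Together with (3), this is (iii). □

*Proof of Corollary 1.* If (i) fails, we are in Case 1 or Case 3. There $f$ and $g$ converge for small positive arguments, and $f$ has a finite abscissa. This contradicts (b). It also contradicts (a), since $\mathbb E e^{pD}=f(p)g(p)$ for $p>0$.

Under (c), $X_\tau$ decays exponentially along the axis. In Case 1, this contradicts (F3) for the function in (5). In Case 3, it contradicts (F3) for $X_\tau\beta_\tau$, because $\log^+|\beta_\tau|$ is periodic and locally integrable on the axis. □

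*Proof of Corollary 2.* Equivalent models share $F_0$, $p_0$, and the law of $U+\bar e$. Moving the mass $p_0$ within $[\bar e,\infty]$ leaves the record unchanged. Placing it at $\infty$ or at $\bar e$ gives the two endpoints, and mixtures give the values between them. □

### A.6 THE TWO EXCEPTIONS

*Proof of Proposition 1(a).* Fix $0<p<1/2$ and $T>1$. Let $U$ equal $0$ with probability $p$ and $-T$ otherwise. Let $\varepsilon$ be exponential with rate $\alpha$, and let $\eta$ be uniform on $[T,T+1]$. Condition (A) holds.

Let $U^*$ have the law of $U$ reweighted by $e^{\alpha U}$. In the second model, take $\tilde U=0$, let $\tilde\varepsilon$ have the law of $U+\varepsilon$, and let $\tilde\eta$ have the law of the independent sum $U^*+\eta$.

The bid laws agree, and both prices are nonnegative. On $0\le z\le b$, both joint laws equal

$$\alpha e^{-\alpha b}\,\mathbb E[e^{\alpha U}]\,db\ \mathbb P(U^*+\eta\in dz).$$

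So the models are equivalent, and the gap on wins is exponential. Finally, $F(1)=1-p$, whereas $\tilde F(1)\le e^{-\alpha T}/p$. Take $p$ small and then $T$ large. □

*Proof of Proposition 1(b).* Write $\Theta=\Theta_r$. Condition (A) holds because $a,b\notin r^{\mathbb Z}$ and $\varepsilon$ is unbounded above. The difference between the two generating functions $\mathbb E[x^By^{-Z}]$ is a constant multiple of $R(x,y)=T(x,y)\Pi_c(x)\Pi_r(y)$, where

$$T(x,y)=\frac{\Theta(ax/y)\,\Theta(bx)\,\Theta(b/(cy))}{\Theta(b/c)}-\frac{\Theta(bx/y)\,\Theta(ax)\,\Theta(a/(cy))}{\Theta(a/c)} .$$

We have $T(x,1)=0$, so the bid laws agree. We also have $T(1/c,y)=0$. Under $x\mapsto rx$, both terms of $T$ acquire the same factor, and likewise under $y\mapsto y/r$. So $T$ vanishes whenever $cx\in r^{\mathbb Z}$ or $y\in r^{\mathbb Z}$. These zeros cancel every pole of $\Pi_c\Pi_r$, and $R$ is holomorphic for $x,y\ne0$.

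The functional equations of $\Theta$ and $\Pi$ give

$$R(x/r,\,y/r)=\frac{R(x,y)}{(1-r/(cx))(1-1/y)} .$$

Under iteration from large $|x|=|y|$, these factors have a convergent product. Hence $R$ is bounded on $\{|x|=|y|\ge1\}$. By Cauchy's estimate, its Laurent coefficient of $x^jy^{-l}$ vanishes whenever $j>l$. The two laws therefore agree on $\{Z<B\}$, and the models are equivalent.

Up to constants and a common factor, the price generating functions are $\Theta(az)\Theta(bz/c)$ and $\Theta(bz)\Theta(az/c)$. Only the first vanishes at $z=-1/a$, so the price laws differ. As $\bar e=\infty$, this excludes (i). As $\eta$ is unbounded below, (ii) fails too. □

### A.7 ESTIMATOR GUARANTEE

*Proof of Theorem 2.* Let $P$ be the true law of the record. With probability one, $\hat P_n\to P$ weakly. On this event, the minimum-distance estimator satisfies $d(P_{M_n},\hat P_n)\le d(P,\hat P_n)+1/n\to0$.

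Take any sequence $M_n=(U_n,\varepsilon_n,\eta_n)$ with $d(P_{M_n},\hat P_n)\to0$, and translate it so that $U_n$ has median zero. Independence gives

$$\mathbb P(|\varepsilon_n|>y)\le2\,\mathbb P(|B_n|>y).$$

So $(\varepsilon_n)$ is tight, and hence so is $(U_n)$. Since $\eta_n\ge\min(B_n,Z_n)-U_n$, the sequence $(\eta_n)$ is tight in $(-\infty,\infty]$.

Every subsequence therefore has a further subsequence converging to a model. The record is a continuous function of the three components, so this limit is equivalent to the true model. By identification and $\mathbb P(\eta<\bar e)=1$, it has the true law of $(B,Z)$. The fitted joint laws thus converge weakly. When $F$ is continuous, Pólya's theorem makes the convergence of the price CDFs uniform. □
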